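# An Exact Symmetric Kernel Equivalence for Finite Models with Arbitrary Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a finite parametric model, trained with any continuously differentiable loss and any optimizer, is exactly one kernel machine whenever training lowers the loss. The kernel is built from tangent features along the training path. It is continuous, symmetric and positive semi-definite on the original input space. The exact path kernel of Bell et al. (2023) needs two copies of that space and a loss with constant gradient. For gradient descent with step size $\varepsilon$ on a $\beta$-smooth objective, our kernel is explicit and lies between $2/(2+\varepsilon\beta)$ and $2/(2-\varepsilon\beta)$ times the Euclidean path kernel of the same features. Both the ratio of these constants and the threshold $\varepsilon\beta<2$ are optimal. For cross-entropy the features are step-averaged gradients, and for non-affine losses they carry a pointwise gain. We prove that every non-affine loss needs such a correction: without one, the worst-case discrepancy grows linearly with training time.

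## 1. Introduction

This paper asks when a trained network is a kernel machine, and how close its kernel can be to the one defined by its own gradients. Domingos (2020) expanded a model trained by gradient flow in a path kernel, with coefficients that depend on the test point. Bell et al. (2023) gave an exact formula at finite width and finite step size. Their exact path kernel (EPK) writes the model as an ensemble with one kernel machine per step. The ensemble collapses to one machine when the gradient of the loss is constant.

That result has two restrictions. First, constant loss gradient covers cross-entropy on log-softmax outputs but excludes squared error. Second, the EPK gives a point different features according to whether it is used for training or testing. It is therefore a kernel only on two copies of the input space, and it becomes asymmetric when the copies are identified. Bell et al. leave other losses and higher-order optimizers as open problems.

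We remove both restrictions with a **symmetric exact path kernel (SEPK)**. Our contributions are as follows.

1. For every loss and optimizer, the model is a single SEPK machine, with mean loss gradients as coefficients, if and only if training lowered the loss (Theorem 3.7).
2. For gradient descent we give the kernel explicitly. We bound it on both sides, independently of width, depth, sample size and number of steps (Theorem 3.8), and show that the bound is optimal (Theorem 3.9).
3. We give corresponding bounds for momentum, stochastic, Runge–Kutta and Newton-type methods (Proposition 3.10).
4. We characterize the losses for which the EPK ensemble always collapses by reweighting its steps: they are exactly the affine losses. For all others we find the order of the worst-case discrepancy (Theorem 3.11).

## 2. Related Work

The neural tangent kernel describes training at infinite width (Jacot et al., 2018). At finite width, Chen et al. (2021) fix the coefficients in Domingos' formula when loss derivatives keep their sign, but the resulting similarity is asymmetric. The loss path kernel of Chen et al. (2023) is symmetric. It is defined on input–label pairs and represents the loss under gradient flow.

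Two recent lines of work treat practical optimizers. Eichin et al. (2025) extend the exact decomposition to AdamW, keeping separate training and test features. Guo, He and Morel (2026a, 2026b) derive formulas for deterministic and stochastic training with remainders $O(\varepsilon)$ and $O(\varepsilon^2)$. Their loss gradients remain inside the time integral. None of these formulas is an exact single machine with a symmetric kernel on the input space.

We use two classical ideas. Averaging a gradient over a step gives the mean value discrete gradient of geometric integration, where dissipative systems are written as a definite matrix times a gradient (McLachlan et al., 1999). Finding a well-conditioned positive definite solution of a secant equation is a standard quasi-Newton problem (Oren and Spedicato, 1976). Lemma A.1 and the Kantorovich inequality in Lemma A.2 are known linear algebra, proved here for completeness.

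## 3. Theoretical Results

Let $f_w:\mathcal X\to\mathbb R^q$ be a model on a metric space $\mathcal X$, with weights $w\in\mathbb R^d$. Training moves the weights from $w_0$ to $w_N$, and we write $h=f_{w_N}-f_{w_0}$. The training inputs $x_1,\dots,x_M$ are distinct. Repeated inputs can be merged by adding their losses.

**Definition 3.1.** A *kernel* is a map $K:\mathcal X^2\to\mathbb R^{q\times q}$ such that $K(x',x)=K(x,x')^\top$ and every block Gram matrix is positive semi-definite. We write $K\preceq K'$ if $K'-K$ is a kernel.

**Definition 3.2.** A kernel $K$ and coefficients $c_i\in\mathbb R^q$ form an *exact pair* if
$$f_{w_N}(x)=f_{w_0}(x)+\sum_{i=1}^M K(x,x_i)c_i \tag{1}$$
for every $x\in\mathcal X$, including the training inputs.

Existence alone says little. If $\sum_i c_i\cdot h(x_i)>0$, a multiple of $h(x)h(x')^\top$ satisfies (1). The real question is how near an exact kernel can be to a path kernel.

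**Definition 3.3.** The *distortion* $\kappa(K\mid K_0)$ is the infimum of $B/A$ over all $0<A\le B$ with $AK_0\preceq K\preceq BK_0$. It is infinite if no such constants exist.

### 3.1 Symmetric Exact Path Kernels

**Definition 3.4.** A *trained model* consists of the following data.

- A model such that $f_w(x)$ and its Jacobian $J_w(x)\in\mathbb R^{q\times d}$ are continuous in $(w,x)$.
- Losses $\ell_i=\ell(\cdot,y_i)\in C^1(\mathbb R^q)$. We put $L_i(w)=\ell_i(f_w(x_i))$ and $L=\sum_iL_i$.
- An arbitrary sequence of weights $w_0,\dots,w_N$, and a scale $\varepsilon>0$ (the step size, if there is one).

For $0\le s<N$ we write
$$\Delta_s=w_{s+1}-w_s,\qquad w_s(t)=w_s+t\Delta_s,\qquad \bar J_s(x)=\int_0^1J_{w_s(t)}(x)\,dt.$$
The loss decrease is $D=L(w_0)-L(w_N)$, and the *plain path kernel* is
$$\bar K(x,x')=\varepsilon\sum_s\bar J_s(x)\bar J_s(x')^\top.$$

Between a test point and a training point, the EPK of step $s$ is $\bar J_s(x)J_{w_s}(x_i)^\top$. We make two changes to it. A gain absorbs the variation of the loss gradient, and a matrix $P$ absorbs the finite step size.

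**Definition 3.5.** Define the mean loss gradients and the coefficients by
$$m_i(x)=\int_0^1\nabla\ell_i\big(f_{w_0}(x)+t\,h(x)\big)\,dt,\qquad a_i=-m_i(x_i).$$
Fix any continuous functions $\pi_i:\mathcal X\to\mathbb R$ with $\pi_i(x_j)=\delta_{ij}$. The *gain* and the *features* are
$$R(x,u)=I-\sum_i\pi_i(x)\frac{a_i}{|a_i|^2}\big(\nabla\ell_i(u)-m_i(x)\big)^\top, \tag{2}$$
$$\phi_s(x)=\int_0^1R\big(x,f_{w_s(t)}(x)\big)\,J_{w_s(t)}(x)\,dt. \tag{3}$$
Let $\Phi=\sqrt\varepsilon\,[\phi_0,\dots,\phi_{N-1}]$. For a symmetric positive definite $P\in\mathbb R^{Nd\times Nd}$, the *SEPK* is
$$K_P(x,x')=\Phi(x)P\,\Phi(x')^\top.$$

**Note.** If some $a_i$ vanish, omit their terms from (2). Then choose $j$ with $a_j\ne0$ and subtract
$$\pi_j(x)\frac{a_j}{|a_j|^2}\sum_{i:\,a_i=0}\int_0^1\nabla L_i(w_s(t))^\top dt \tag{4}$$
from $\phi_s(x)$. If all $a_i$ vanish, put $\phi_s=\bar J_s$.

For affine losses, $\phi_s=\bar J_s$ and $K_I=\bar K$. For general losses, $\phi_s=\bar J_s$ outside the supports of the $\pi_i$, which can be arbitrarily small.

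Define $z,g\in\mathbb R^{Nd}$ by their blocks
$$z_s=\frac{\Delta_s}{\sqrt\varepsilon},\qquad g_s=-\sqrt\varepsilon\int_0^1\nabla L(w_s(t))\,dt.$$

**Lemma 3.6.** *The SEPK is a continuous kernel, and $\sum_ia_i\cdot h(x_i)=z\cdot g=D$. If $Pg=z$, then $(K_P,a)$ is an exact pair.*

**Theorem 3.7 (Exact Kernel Machine Representation).** *For a trained model with $h\not\equiv0$, the following are equivalent.*

1. *$L(w_N)<L(w_0)$.*
2. *$(K,a)$ is an exact pair for some kernel $K$.*
3. *$(K_P,a)$ is an exact pair for some SEPK.*

*In this case $P$ can be chosen so that*
$$\kappa(K_P\mid K_I)\le 4|z|^2|g|^2/D^2.$$
*If every step lowers the loss, there is also a block diagonal choice of $P$.*

*Proof sketch.* At any input, the correction in (2) integrates to zero along the path, so $\Phi(x)z=h(x)$. At $x_i$, the gain converts the fixed coefficient into the current loss gradient: $R(x_i,u)^\top a_i=-\nabla\ell_i(u)$. Hence $\sum_i\Phi(x_i)^\top a_i=g$. A positive definite solution of $Pg=z$ exists exactly when $z\cdot g>0$. The full proof is in Appendices A.2 and A.3. ∎

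**Remark 1.** The bias in (1) is constant if $f_{w_0}$ is constant, as Bell et al. assume. For a network with a linear last layer, this assumption can be dropped. Prepend to the path a copy of $w_0$ with that layer set to zero. Theorem 3.7 then gives a constant bias whenever the trained network has lower loss than this constant predictor.

**Remark 2.** Apart from continuity of the kernel, Theorem 3.7 uses smoothness of $f$ only through the chain rule along each step. Backpropagated Jacobians of ReLU networks satisfy the chain rule almost everywhere along absolutely continuous curves (Bolte and Pauwels, 2021). The representation therefore holds for these networks too, possibly with a discontinuous kernel.

**Theorem 3.8 (Symmetric Kernel for Gradient Descent).** *Let $\Delta_s=-\varepsilon\nabla L(w_s)$. Suppose that $\nabla L$ is $\beta$-Lipschitz on each step and that $\varepsilon\beta<2$. Then there are symmetric matrices $P_s$, with eigenvalues in $[\frac2{2+\varepsilon\beta},\frac2{2-\varepsilon\beta}]$, such that*
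$$K(x,x')=\varepsilon\sum_s\phi_s(x)P_s\,\phi_s(x')^\top$$
*forms an exact pair with $a$. In particular,*
$$\frac{2}{2+\varepsilon\beta}\,K_I\preceq K\preceq\frac{2}{2-\varepsilon\beta}\,K_I. \tag{5}$$
*If $L$ is $C^2$ and $\|\nabla^2L\|\le\beta$ on the path, one can take*
$$P_s=(I-\varepsilon H_s)^{-1},\qquad H_s=\int_0^1(1-t)\,\nabla^2L(w_s(t))\,dt. \tag{6}$$

The proof is in Appendix A.3.

### 3.2 Discussion

**Sample contributions.** The SEPK approximately preserves the attribution given by the EPK. In the EPK ensemble, sample $i$ contributes
$$C_i(x)=-\varepsilon\sum_s\bar J_s(x)\nabla L_i(w_s).$$
In the setting of Theorem 3.8, suppose that no $a_i$ vanishes and that $\nabla L_i$ is $\beta_i$-Lipschitz on each step. Wherever $\phi_s(x)=\bar J_s(x)$ for all $s$,
$$|K(x,x_i)a_i-C_i(x)|\le\frac{\varepsilon^2}{2-\varepsilon\beta}\sum_s\|\bar J_s(x)\|\big(\beta|\nabla L_i(w_s)|+\beta_i|\nabla L(w_s)|\big). \tag{7}$$
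For bounded gradients and fixed $\varepsilon N$, this is $O(\varepsilon)$. Only the individual terms move, and their sum stays exact.

**Gaussian processes.** Take prior mean $f_{w_0}$ and covariance $K$, and condition on the network's outputs at the training inputs. By (1), the posterior mean is the network itself. A posterior variance is a minimum of quadratic forms in the prior kernel. By (5), it differs from the posterior variance for $K_I$ by at most the same factors.

The step size condition in Theorem 3.8 is the price of using one copy of the input space.

**Theorem 3.9 (Optimality).** *Fix $\varepsilon,\beta>0$. Each model below has an affine loss and constant initial output. It is trained by one gradient step, on which $\nabla L$ is $\beta$-Lipschitz.*

*(a) If $\varepsilon\beta<2$, there is a scalar model for which every exact pair satisfies*
$$\kappa(K\mid\bar K)\ge\frac{2+\varepsilon\beta}{2-\varepsilon\beta}.$$
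*There is also a two-class cross-entropy model for which this holds for every exact pair with coefficients $a$.*

*(b) If $\varepsilon\beta\ge2$, there is a two-class cross-entropy model that has no exact pair.*

The proof is in Appendix A.4.

### 3.3 Other Optimization Schemes

Theorem 3.7 does not depend on how the weights were produced. It covers Adam, weight decay, adversarial training and methods of any order, provided $L$ ends lower than it began. An update rule lets us also bound the kernel in advance.

**Proposition 3.10.**

*(a) Let $\Delta_s=-\varepsilon\nabla L(w_s)+\xi_s$ with $\sum_s|\xi_s|^2\le\nu^2\sum_s|\Delta_s|^2$. Suppose that $\nabla L$ is $\beta$-Lipschitz on each step and that $\rho=\nu+\varepsilon\beta/2<1$. Then some SEPK that is exact with $a$ satisfies*
$$(1+\rho)^{-1}K_I\preceq K_P\preceq(1-\rho)^{-1}K_I.$$

*(b) Let $\Delta_s=-\varepsilon B_s^{-1}\nabla L(w_s)$ with $B_s\succ0$. Suppose that $L$ is $C^2$, that $-\beta B_s\preceq\nabla^2L\preceq\beta B_s$ on step $s$, and that $\varepsilon\beta<2$. Then the blocks $P_s=(B_s-\varepsilon H_s)^{-1}$ give an exact pair. It satisfies (5) with $K_I$ replaced by $\varepsilon\sum_s\phi_s(x)B_s^{-1}\phi_s(x')^\top$.*

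*(c) Let $L\ge0$ have a globally $\beta$-Lipschitz gradient. Fix $w_0$ and let $\Delta_s=-\varepsilon v_s$. Suppose that, given the past, $\mathbb Ev_s=\nabla L(w_s)$ and $\mathbb E|v_s|^2\le\gamma|\nabla L(w_s)|^2$, where $\gamma\ge1$ and $\varepsilon\beta\gamma\le1$. With probability at least $1-\delta$, either $D\le0$ or some SEPK that is exact with $a$ satisfies*
$$\kappa(K_P\mid K_I)\le36\gamma\left(\frac{L(w_0)}{\delta D}\right)^2.$$

Part (a) includes heavy-ball momentum, where $\xi_s=\nu\Delta_{s-1}$ and $\Delta_{-1}=0$. For a globally $\beta$-Lipschitz gradient it includes the explicit midpoint method, with $\nu=\varepsilon\beta/(2-\varepsilon\beta)$. Part (b) includes variable step sizes and damped Newton, Gauss–Newton and natural gradient methods. Proofs are in Appendix A.5.

### 3.4 Ensemble Reduction

Bell et al. show that a constant loss gradient suffices to collapse their ensemble, and ask what else does. Among conditions on the loss alone, nothing else does, even if the steps may be reweighted. Write $T=\varepsilon N$.

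**Theorem 3.11 (Reduction Without a Gain).**

*(a) Assume the hypotheses of Theorem 3.8. Suppose that $D>0$ and that $\sum_i\|J_w(x_i)\|^2\le\Lambda$ on the path. Then some continuous kernel that is exact with $a$ satisfies*
$$\kappa(K\mid\bar K)\le\frac{8\Lambda|a|^2}{(2-\varepsilon\beta)D}\,T.$$

*(b) Let $\ell\in C^1(\mathbb R^q)$ be any non-affine function. There are $c_0,C_0,T_0>0$, depending only on $\ell$, with the following property. For all $\varepsilon\le1$ and $N$ with $T\ge T_0$, there is a gradient descent run with one weight, constant initial output and two training points, both with loss $\ell$. It satisfies the hypotheses of (a) with $\beta=0$ and $\Lambda,|a|,1/D\le C_0$. For all step weights $\lambda_s\ge0$:*

- *no coefficients $c_i$ satisfy $h(x)=\sum_i\sum_s\lambda_s\bar J_s(x)J_{w_s}(x_i)^\top c_i$ for all $x$;*
- *every exact pair has distortion at least $c_0T$ from the kernel $\sum_s\lambda_s\bar J_s(x)\bar J_s(x')^\top$.*

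*Proof sketch.* For (b), we let the two training outputs oscillate almost along a level set of the total loss. The loss falls steadily, while every nonzero linear functional of the two outputs rises and falls many times. Fixed coefficients then align poorly with the steps. The full proof is in Appendix A.6. ∎

Thus the worst-case distortion from the plain path kernel is $1+O(\varepsilon\beta)$ for affine losses, and of order $T$ for every other loss.

### 3.5 Prior Work

Chen et al. (2021) multiply the tangent kernel by the size of the loss derivative at one of its two arguments. Bell et al. observed that this breaks symmetry. Our gain acts on both arguments, and it is centered so that it leaves the total change in each output intact. It needs no condition on signs.

Guo, He and Morel (2026b) add the curvature term $\frac\varepsilon2J\,\nabla^2L\,J^\top$ to the tangent kernel and obtain an $O(\varepsilon^2)$ remainder. This matches the first correction in the Neumann series of (6). With step-averaged features, the full series leaves no remainder.

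Bell et al. obtain an affine loss by moving the log-softmax into the model. The same device applies when $\ell(u,y)=A(u)-y\cdot u$ with $A\in C^1$. The enlarged model $(f,A\circ f)$ has an affine loss and the same training path. Theorem 3.8 then applies to it with no gain and with coefficients $(y_i,-1)$. Theorem 3.11 concerns the original outputs.

### 3.6 Uniqueness

Exact pairs are not unique, but their least distortion is determined by one angle. Let $K_0(x,x')=\Psi(x)\Psi(x')^\top$ with $\Psi(x)\in\mathbb R^{q\times n}$. Let $V$ be the span of all vectors $\Psi(x)^\top b$.

**Proposition 3.12.** *Suppose $h=\Psi\hat z\not\equiv0$ with $\hat z\in V$. If $h$ vanishes at every training input, there is no exact pair. Otherwise,*
$$\min_{(K,c)\text{ exact}}\kappa(K\mid K_0)=\frac{1+\sin\theta}{1-\sin\theta},$$
*where $\theta<\pi/2$ is the angle between $\hat z$ and the subspace $\{\sum_i\Psi(x_i)^\top c_i:c_i\in\mathbb R^q\}$.*

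The proof is in Appendix A.3.

## 4. Worked Examples

### 4.1 Cross-Entropy

With log-softmax outputs and one-hot labels, $\ell_i(u)=-y_i\cdot u$ and $a_i=y_i$. Under the hypotheses for (6),
$$f_{w_N}(x)=f_{w_0}(x)+\sum_i\Big[\varepsilon\sum_s\bar J_s(x)(I-\varepsilon H_s)^{-1}\bar J_s(x_i)^\top\Big]y_i.$$
Each summand of the kernel depends on one step only. The kernel can be accumulated during training, and its partial sums represent the checkpoints exactly.

### 4.2 Squared Error

Let $q=1$, $\ell_i(u)=\frac12(u-y_i)^2$ and $\bar f=\frac12(f_{w_0}+f_{w_N})$. Then $a_i=y_i-\bar f(x_i)$. When these are nonzero,
$$R(x,u)=1-\big(u-\bar f(x)\big)\sum_i\frac{\pi_i(x)}{a_i}.$$
Suppose the model starts at zero, stays in $[-1,1]$, and ends by interpolating labels $\pm1$. If $\pi_i\ge0$ and $\sum_i\pi_i\le1$, then $|R|\le4$ along the path, however long training takes.

### 4.3 A Single Neuron

Linear growth of distortion already occurs for $f_w(x)=\tanh(wx)$ with squared error. Take $w_0=0$, $\varepsilon\le1$ and the single sample $(x_1,y_1)=(1,\frac12)$.

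Put $w^*=\operatorname{artanh}\frac12$. The function $-L'(w)=(\frac12-\tanh w)\operatorname{sech}^2w$ is positive, decreasing and smaller than $w^*-w$ on $[0,w^*)$. So the iterates increase strictly within this interval, and
$$|z|^2=-\sum_sL'(w_s)\Delta_s\ge D=\tfrac12h(1)\big(1-h(1)\big)\ge\tfrac12h(1)^2.$$

The functions $\tanh(w_sx)$, $1\le s\le N$, are linearly independent, since their derivatives decay at distinct exponential rates. Hence $V=\mathbb R^N$ and $\hat z=z$ in Proposition 3.12 for $K_0=\bar K$. Since $\bar J_s(1)\ge\frac34$,
$$\cos^2\theta=\frac{h(1)^2}{|z|^2\,\bar K(1,1)}\le\frac{32}{9T}.$$
Every exact kernel therefore has distortion at least $9T/32$ from $\bar K$. On the other hand, $0\le L''\le9/8$ on the path. With the gain, Theorem 3.8 gives distortion at most $(16+9\varepsilon)/(16-9\varepsilon)$ from $K_I$, for all $T$.

## 5. Conclusion and Outlook

An exact kernel representation needs neither a second copy of the input space nor a special loss. With mean loss gradients as coefficients, it exists precisely when training makes progress. Below the classical threshold $\varepsilon\beta=2$, gradient descent gives a kernel that is uniformly comparable to the path kernel of its features.

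Like all path kernels, the SEPK depends on the training run. For non-affine losses, its gain also depends on the final outputs and on the choice of the $\pi_i$. For ReLU networks and for training at the edge of stability, Theorem 3.7 still gives exactness, but its distortion bound must be evaluated on the run. Bounding it in advance in these regimes remains open.

## A. Appendix

### A.1 Two Lemmas on Positive Definite Matrices

**Lemma A.1.** *Let $z,g\in\mathbb R^n$.*

*(a) If $|g-z|\le\rho|z|$ with $0\le\rho<1$, there is a symmetric $P$ with $Pg=z$ and eigenvalues in $[(1+\rho)^{-1},(1-\rho)^{-1}]$.*

*(b) If $z\cdot g>0$ and $\theta$ is the angle between them, there is $P\succ0$ with $Pg=z$ and condition number at most*
$$\frac{1+\sin\theta}{1-\sin\theta}\le\frac4{\cos^2\theta}.$$

*Proof.* (a) If $g=z$, take $P=I$. Otherwise let $U$ be a symmetric orthogonal matrix sending $z/|z|$ to $(g-z)/|g-z|$. A Householder reflection or the identity will do. The matrix $I+\frac{|g-z|}{|z|}U$ sends $z$ to $g$ and has eigenvalues in $[1-\rho,1+\rho]$. Take its inverse.

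(b) For $r=z\cdot g/|g|^2>0$ we have $|rg-z|=|z|\sin\theta$. Apply (a) to $rg$ and multiply the resulting matrix by $r$. ∎

**Lemma A.2.** *Let $K_0,\Psi,V$ be as in Section 3.6. Suppose that $(K,c)$ is exact, $h\not\equiv0$, and $\kappa(K\mid K_0)<\infty$. Then $h=\Psi\hat z$ for a unique $\hat z\in V$. The vector $\hat g=\sum_i\Psi(x_i)^\top c_i$ is nonzero and makes an angle $\theta<\pi/2$ with $\hat z$, and*
$$\kappa(K\mid K_0)\ge\frac{1+\sin\theta}{1-\sin\theta}\ge\frac1{\cos^2\theta}.$$

*Proof.* Suppose $AK_0\preceq K\preceq BK_0$. The kernel $K$ defines a positive semi-definite bilinear form on finitely supported maps $b:\mathcal X\to\mathbb R^q$. If $\sum_x\Psi(x)^\top b(x)=0$, the upper bound shows that the form vanishes at $(b,b)$. By Cauchy–Schwarz it then vanishes at $(b,b')$ for all $b'$.

The form thus descends to $V$. So $K(x,x')=\Psi(x)P\Psi(x')^\top$ for a symmetric operator $P$ on $V$ with spectrum in $[A,B]$.

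Exactness gives $h=\Psi\hat z$ with $\hat z=P\hat g$, and both vectors are nonzero because $h\not\equiv0$. Uniqueness holds because $\Psi y\equiv0$ implies $y\perp V$. Since $(B-P)(P-A)\succeq0$,
$$(A+B)\,\hat z\cdot\hat g\ge|\hat z|^2+AB|\hat g|^2\ge2\sqrt{AB}\,|\hat z||\hat g|.$$
Hence $\theta<\pi/2$ and $\sin\theta\le(B-A)/(B+A)$. Rearrange and take the infimum over $A,B$. ∎

### A.2 The SEPK is a Kernel

*Proof of Lemma 3.6.* The integrands in (3) and (4) are jointly continuous, so $\Phi$ is continuous. The kernel $K_P$ has feature map $\Phi P^{1/2}$, so it is symmetric and positive semi-definite.

The fundamental theorem of calculus gives
$$m_i(x)\cdot h(x)=\ell_i(f_{w_N}(x))-\ell_i(f_{w_0}(x)),\qquad z_s\cdot g_s=L(w_s)-L(w_{s+1}). \tag{8}$$
Summing the first identity at $x=x_i$ over $i$, and the second over $s$, gives $\sum_ia_i\cdot h(x_i)=D=z\cdot g$.

Now suppose $Pg=z$. If $a=0$, then $g^\top Pg=D=0$. So $z=0$ and $h\equiv0$, and (1) holds. Assume from here on that $a\neq0$.

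*Any input.* Fix $x$, and let $u$ be the curve traced by $f_w(x)$ along the polygonal training path. By the chain rule, (3) contributes $\int R(x,u)\,du$ to $\sum_s\phi_s(x)\Delta_s$. For each $i$, (8) gives
$$\int\big(\nabla\ell_i(u)-m_i(x)\big)\cdot du=\ell_i(f_{w_N}(x))-\ell_i(f_{w_0}(x))-m_i(x)\cdot h(x)=0.$$
Hence $\int R\,du=\int du=h(x)$. The term (4) contributes nothing, because $a_i=0$ implies $L_i(w_N)=L_i(w_0)$ by (8). Thus
$$\Phi(x)z=h(x).$$

*Training inputs.* If $a_i\ne0$, then $\pi_k(x_i)=\delta_{ki}$ and $m_i(x_i)=-a_i$ give
$$R(x_i,u)^\top a_i=a_i-\big(\nabla\ell_i(u)+a_i\big)=-\nabla\ell_i(u).$$
Apart from the term (4), this yields
$$\phi_s(x_i)^\top a_i=-\int_0^1\nabla L_i(w_s(t))\,dt. \tag{9}$$
At $x_j$, the term (4) adds the right side of (9) for every index with $a_i=0$. At the other training inputs it vanishes. Summing gives $\sum_i\Phi(x_i)^\top a_i=g$, and therefore
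$$\sum_iK_P(x,x_i)a_i=\Phi(x)Pg=\Phi(x)z=h(x).\qquad∎$$

### A.3 The SEPK Gives an Exact Representation

*Proof of Theorem 3.7.* Suppose $D>0$. The angle between $z$ and $g$ has cosine $D/(|z||g|)$. Lemmas A.1(b) and 3.6 then give statement 3 and the distortion bound. If every step lowers the loss, then $z_s\cdot g_s>0$ by (8), and Lemma A.1(b) applies to each block.

Statement 3 implies statement 2. Finally, let $(K,c)$ be any exact pair. Then
$$\sum_ic_i\cdot h(x_i)=\sum_{i,j}c_i^\top K(x_i,x_j)c_j\ge0.$$
For every $x$ and $b\in\mathbb R^q$, Cauchy–Schwarz gives
$$|b\cdot h(x)|^2\le\big(b^\top K(x,x)b\big)\sum_ic_i\cdot h(x_i). \tag{10}$$
Since $h\not\equiv0$, the last sum is positive. For $c=a$ it equals $D$, so statement 2 implies statement 1. ∎

*Proof of Theorem 3.8.* Whenever $\nabla L$ is $\beta$-Lipschitz on step $s$,
$$|g_s+\sqrt\varepsilon\,\nabla L(w_s)|\le\sqrt\varepsilon\int_0^1\beta t|\Delta_s|\,dt=\frac{\varepsilon\beta}2|z_s|. \tag{11}$$
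For gradient descent, $z_s=-\sqrt\varepsilon\,\nabla L(w_s)$, so the left side is $|g_s-z_s|$. Lemma A.1(a), with $\rho=\varepsilon\beta/2$, gives $P_sg_s=z_s$ with the stated eigenvalues. Apply Lemma 3.6 to the block diagonal matrix with blocks $P_s$.

If $L$ is $C^2$, then
$$\int_0^1\nabla L(w_s(t))\,dt=\nabla L(w_s)+H_s\Delta_s. \tag{12}$$
Thus $g_s=(I-\varepsilon H_s)z_s$. Since $\|H_s\|\le\beta/2$, the choice (6) has the required properties. ∎

*Proof of (7).* Put $n_s=\nabla L_i(w_s)$ and $\bar n_s=\int_0^1\nabla L_i(w_s(t))\,dt$. By (9),
$$K(x,x_i)a_i-C_i(x)=-\varepsilon\sum_s\bar J_s(x)\big[(P_s-I)n_s+P_s(\bar n_s-n_s)\big].$$
Now use the three bounds
$$\|P_s-I\|\le\frac{\varepsilon\beta}{2-\varepsilon\beta},\qquad\|P_s\|\le\frac2{2-\varepsilon\beta},\qquad|\bar n_s-n_s|\le\frac{\varepsilon\beta_i}2|\nabla L(w_s)|.\qquad∎$$

*Proof of Proposition 3.12.* The first claim follows from (10). Otherwise $\hat z$ has a nonzero orthogonal projection $\hat g=\sum_i\Psi(x_i)^\top c_i$ onto the subspace. Apply Lemma A.1(b) to $\hat z$ and $\hat g$. The kernel $\Psi(x)P\Psi(x')^\top$ is exact with $c$, and its distortion is at most the stated value. No vector in the subspace makes a smaller angle with $\hat z$, so Lemma A.2 gives the matching lower bound. ∎

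### A.4 The Constants Cannot Be Improved

*Proof of Theorem 3.9.* In (b) we may lower $\beta$ to $2/\varepsilon$, so assume $\rho=\varepsilon\beta/2\le1$. Choose $r>0$ with $\varepsilon r^2=1/4$. On $\mathbb R^2$ define
$$v=\begin{pmatrix}r\\0\end{pmatrix},\qquad H=\beta\begin{pmatrix}\rho&\sqrt{1-\rho^2}\\\sqrt{1-\rho^2}&-\rho\end{pmatrix},\qquad Q(w)=-v\cdot w+\tfrac12w^\top Hw.$$
Then $\|H\|=\beta$. Gradient descent on $Q$ from $w_0=0$ gives $w_1=\varepsilon v$. Moreover,
$$Q(tw_1)=-\tfrac14(t-\rho^2t^2),\qquad z=\sqrt\varepsilon\,r\,(1,0),\qquad g=\sqrt\varepsilon\,r\sqrt{1-\rho^2}\,\big(\sqrt{1-\rho^2},-\rho\big).$$
For $\rho<1$, the angle between $z$ and $g$ has sine $\rho$.

Take inputs $x=(x^0,x')\in\mathbb R\times\mathbb R^2$ and the single training input $x_1=(1,0)$.

*Scalar model.* Let $f_w(x)=-x^0Q(w)+x'\cdot w$ and $\ell_1(u)=-u$. Then $f_0\equiv0$ and $L=Q$. The features at inputs $(0,x')$ span $\mathbb R^2$, so $\hat z=z$ in Lemma A.2. Every coefficient gives a vector $\hat g$ parallel to $g$. For $\rho<1$, the distortion is therefore at least $(1+\rho)/(1-\rho)$.

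*Classifier.* Choose a smooth function $\Gamma$ with $\operatorname{sigmoid}(\Gamma(t))=e^{-t}/2$ for $|t|\le1/2$. Put
$$p_w(x)=\operatorname{sigmoid}\big(x^0\Gamma(Q(w))+x'\cdot w\big),\qquad f_w=\big(\log p_w,\log(1-p_w)\big),$$
and label $x_1$ with the first class. The initial output is constant. Since $|Q|\le1/4$ on the step, $L=\log2+Q$ in a neighborhood of it.

The first row of $\bar J_0(0,x')$ is a positive multiple of $x'^\top$, so again $\hat z=z$. The coefficient $a_1$ gives $\hat g=g$, which completes (a).

If $\rho=1$, then $Q(w_1)=0$. Hence $h(x_1)=0$, while $h(0,v)\ne0$. By (10), no exact pair exists. ∎

### A.5 Schemes Other than Gradient Descent

*Proof of Proposition 3.10.* (a) By (11),
$$|g_s-z_s|\le\frac{|\xi_s|}{\sqrt\varepsilon}+\frac{\varepsilon\beta}2|z_s|.$$
Minkowski's inequality gives $|g-z|\le\rho|z|$. Apply Lemmas A.1(a) and 3.6.

(b) By (12), $g_s=(B_s-\varepsilon H_s)z_s$. Also
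$$(1-\varepsilon\beta/2)B_s\preceq B_s-\varepsilon H_s\preceq(1+\varepsilon\beta/2)B_s.$$
Invert these inequalities and apply Lemma 3.6.

(c) Smoothness and $\varepsilon\beta\gamma\le1$ give
$$\mathbb EL(w_{s+1})\le\mathbb EL(w_s)-\tfrac\varepsilon2\,\mathbb E|\nabla L(w_s)|^2.$$
Hence $\varepsilon\sum_s\mathbb E|\nabla L(w_s)|^2\le2L(w_0)$ and $\mathbb E|z|^2\le2\gamma L(w_0)$. By (11) and Minkowski's inequality,
$$(\mathbb E|g|^2)^{1/2}\le\sqrt{2L(w_0)}\,\big(1+\tfrac12\varepsilon\beta\sqrt\gamma\big)\le\tfrac32\sqrt{2L(w_0)}.$$
Cauchy–Schwarz gives $\mathbb E(|z||g|)\le3\sqrt\gamma\,L(w_0)$. Now apply Markov's inequality and Theorem 3.7. ∎

For the midpoint method, $\Delta_s=-\varepsilon\nabla L\big(w_s-\frac\varepsilon2\nabla L(w_s)\big)$. Therefore
$$|\xi_s|\le\frac{\varepsilon\beta}2|\varepsilon\nabla L(w_s)|\le\frac{\varepsilon\beta}2\big(|\Delta_s|+|\xi_s|\big),$$
which gives the stated value of $\nu$.

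### A.6 When Does the Ensemble Reduce Without a Gain?

*Proof of Theorem 3.11(a).* Let $\Psi=\sqrt\varepsilon\,[\bar J_0,\dots,\bar J_{N-1}]$ and $\hat g=\sum_i\Psi(x_i)^\top a_i$. Then $h=\Psi z$, so $z\cdot\hat g=\sum_ia_i\cdot h(x_i)=D$. Cauchy–Schwarz gives $|\hat g|^2\le T\Lambda|a|^2$. By (11),
$$D=z\cdot g\ge(1-\varepsilon\beta/2)|z|^2.$$
Lemma A.1(b) gives $P\succ0$ with $P\hat g=z$ and condition number at most
$$\frac{4|z|^2|\hat g|^2}{D^2}\le\frac{8\Lambda|a|^2T}{(2-\varepsilon\beta)D}.$$
Take $K(x,x')=\Psi(x)P\Psi(x')^\top$. ∎

*Proof of Theorem 3.11(b).*

**Step 1: a coordinate in which the loss is linear.** A function that is affine on every line is affine. So there is a line $t\mapsto p_0+tv$, with $|v|=1$, on which $\ell$ is not affine. Its derivative along the line is continuous and nonconstant. Hence the derivative is nowhere zero and nonconstant on some open interval. There, $t\mapsto-\ell(p_0+tv)$ has a $C^1$ inverse $\chi$, and $\chi'$ is nowhere zero and nonconstant.

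Choose a compact interval at whose ends $\chi'$ takes different values. Cut it into equal pieces of length $\sigma$, small enough that its closed $2\sigma$-neighborhood lies in the domain of $\chi$. Some piece also has different values of $\chi'$ at its ends. Let $r_0$ be its midpoint.

Put $p=p_0+\chi(r_0)v$ and $\psi(r)=\chi(r_0+r)-\chi(r_0)$ for $|r|\le2\sigma$. Extend $\psi$ to a $C^1$ function on $\mathbb R$. Then $\psi(0)=0$, $\psi'(0)\ne0$, $\psi'(\sigma/2)\neq\psi'(-\sigma/2)$, and
$$\ell(p+\psi(r)v)=\ell(p)-r\qquad(|r|\le2\sigma).$$

**Step 2: directions of motion.** For $\eta>0$, define the plane curve $u=(u_+,u_-)$ by
$$u_\pm(w)=\psi(\eta w\pm\sigma\sin w).$$
Its derivative is $u'(w)=\tau(\eta w,\eta,w)$, where
$$\tau_\pm(r,\eta,w)=(\eta\pm\sigma\cos w)\,\psi'(r\pm\sigma\sin w).$$
The map $\tau$ is continuous and $2\pi$-periodic in $w$. At the four angles $\omega\in\{0,\pi,\pi/6,5\pi/6\}$, the values of $\tau(0,0,\omega)$ are
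$$\pm\sigma\psi'(0)\,(1,-1),\qquad\pm\tfrac{\sqrt3}2\sigma\,\big(\psi'(\sigma/2),-\psi'(-\sigma/2)\big).$$
These two directions are linearly independent by Step 1.

By compactness of the unit circle and continuity of $\tau$, there are $m>0$ and $0<\delta<\min(\sigma,1)$ with the following property. For every $\alpha\in\mathbb R^2$, one of the four angles $\omega$ satisfies
$$\alpha\cdot\tau(r,\eta,w)\le-m|\alpha|\qquad\text{whenever }|r|,\ |\eta|,\ |w-\omega|\le\delta. \tag{13}$$
The constants $m$ and $\delta$ depend only on $\ell$.

**Step 3: the training run.** Set $\eta=\sqrt{\delta/(2T)}$. On $\mathcal X=\mathbb R^3$ define
$$f_w(x)=p+\big[x^1u_+(w)+x^2u_-(w)+\exp(x^3w)-1\big]v.$$
Train from $w_0=0$ on $x_1=(1,0,0)$ and $x_2=(0,1,0)$. The initial output is the constant $p$.

For $|\eta w|\le\sigma$, Step 1 gives $L(w)=2\ell(p)-2\eta w$. Therefore
$$w_s=2\eta\varepsilon s,\qquad \eta w_N=\delta,\qquad w_N=\sqrt{2\delta T},\qquad D=2\delta,\qquad\beta=0.$$
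Choose $T_0$ so that $T\ge T_0$ implies $\eta\le\delta/8$ and $w_N\ge2\pi$. The training outputs and their derivatives are then bounded in terms of $\ell$ alone. The same holds for $\Lambda$ and $|a|$.

On the axis $x=(0,0,r)$,
$$\bar J_s(x)=\frac{e^{rw_{s+1}}-e^{rw_s}}{\Delta_s}\,v.$$
So $\bar J_0,\dots,\bar J_{N-1}$ are linearly independent functions. In particular, $h=\sum_s\bar J_s\Delta_s\not\equiv0$.

Given coefficients $c_1,c_2$, put $\alpha=(c_1\cdot v,\,c_2\cdot v)$ and choose $\omega$ as in (13). The path $[0,w_N]$ contains at least $\lfloor w_N/(2\pi)\rfloor\ge w_N/(4\pi)$ disjoint intervals $[\omega+2\pi k,\ \omega+2\pi k+\delta]$. Steps have length at most $\delta/4$, so each interval contains complete steps of total length at least $\delta/2$. On these steps $\alpha\cdot u'\le-m|\alpha|$. Hence
$$\sum_s\big|\alpha\cdot(u(w_{s+1})-u(w_s))\big|\ge\frac{m\delta\sqrt{2\delta T}}{8\pi}\,|\alpha|. \tag{14}$$

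**Step 4: no reweighted EPK is exact.** Suppose the identity in the first claim holds. Comparing coefficients of the independent functions $\bar J_s$ gives
$$\Delta_s=\lambda_s\,\alpha\cdot u'(w_s)\qquad\text{for every }s.$$
The left side is positive. The right side is nonpositive on the steps found in Step 3, a contradiction.

**Step 5: the distortion.** Let $(K,c)$ be exact, with finite distortion from the reweighted kernel. Apply Lemma A.2 with $\Psi=[\sqrt{\lambda_s}\,\bar J_s]_s$. Linear independence gives $\sqrt{\lambda_s}\,\hat z_s=\Delta_s$. Also
$$\hat g_s=\sqrt{\lambda_s}\;\alpha\cdot\frac{u(w_{s+1})-u(w_s)}{\Delta_s}.$$
Since $\hat g\ne0$, we have $\alpha\ne0$. The weights cancel in the product:
$$\hat z_s\hat g_s=\alpha\cdot\big(u(w_{s+1})-u(w_s)\big).$$
By Cauchy–Schwarz, (14) and $u(0)=0$,
$$\cos\theta\le\frac{|\sum_s\hat z_s\hat g_s|}{\sum_s|\hat z_s\hat g_s|}\le\frac{8\pi\,|u(w_N)|}{m\delta\sqrt{2\delta T}}.$$
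Finally, $|u(w_N)|\le\sqrt2\max_{|r|\le2\sigma}|\psi(r)|$. Lemma A.2 therefore gives distortion at least $1/\cos^2\theta\ge c_0T$, with $c_0>0$ depending only on $\ell$. ∎
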